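\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}{Remark}

\newcommand{\avg}{\textsc{Averaging}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{A Short Analysis of the Averaging Dynamics\\ on Volume-Regular Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

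\begin{document}
\maketitle

\begin{abstract}
In the \avg{} dynamics, nodes start from random signs, repeatedly average over
their neighborhoods, and label themselves by the direction in which their value
moves. The main theorem of Becchetti, Cruciani, Pasquale and Rizzo states that,
on a clustered $k$-volume-regular graph and during a suitable time window, two
nodes get different labels with probability $\bigO(n^{-1/2})$ if they share a
community, and $\Omega(1)$ otherwise.

We give a short analysis whose only probabilistic black box is the
Littlewood--Offord lemma. The theorem is false as printed, so we prove it in a
corrected form. Two spectral conditions used in the original argument have to
be assumed. Under them we obtain the printed conclusion for every fixed $k$.
For arbitrary $k$ we obtain the bounds $\nmin^{-1/2}$ and $1/(700\Delta)$, where
$\nmin$ is the smallest community size and $\Delta$ is the ratio of the extreme
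weighted degrees. Four examples show that neither spectral condition can be
dropped, and that the dependence on $\nmin$ and on $\Delta$ cannot be removed.
\end{abstract}

\section{Introduction}\label{sec:intro}

The leading eigenvectors of a random walk carry information on the communities
of a graph, and some of it can be read without computing them. Becchetti,
Clementi, Natale, Pasquale and Trevisan~\cite{BCNPT} showed this for the \avg{}
dynamics, a distributed power iteration in which each node only records whether
its value is rising or falling. Their treatment of $k$ communities concerns
regular graphs whose eigenvalues $\lambda_2,\dots,\lambda_k$ coincide.

Becchetti, Cruciani, Pasquale and Rizzo~\cite{BCPR20} (see~\cite{BCPR19} for a
preliminary version) introduced \emph{clustered volume-regular} graphs, where
degrees, community sizes and leading eigenvalues may all differ. In the notation
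of Section~\ref{sec:preli}, their Theorem~4.1%
\footnote{Statements and numbering refer to the arXiv version of~\cite{BCPR20}.}
concerns connected graphs of this class with $k\le\sqrt n$ and
\begin{gather}
\Delta\le\frac{\sqrt{\nmin}}{25},\qquad k>2\Delta\,\frac{\nmax}{\nmin},\tag{H1}\label{H1}\\
1-\lambda_k\le\frac72\,(1-\lambda_2),\tag{H2}\label{H2}\\
1-\lambda_2\le\frac{\lambda_k\log(\lambda_k/\lambda)}{7\log(2\Delta n)},\tag{H3}\label{H3}
\end{gather}
where $\lambda=\lambda_{k+1}$. It asserts that the dynamics is
$(\bigO(n^{-1/2}),1-\Omega(1))$-community-sensitive throughout a non-empty
interval $[T_1,T_2]$, with $T_1=\bigO(\log n/\log(\lambda_k/\lambda))$ and
$T_2=\Omega(\lambda_k/(1-\lambda_2))$.

Their argument is the only one we know of. It expands a time-independent
projection of the initial state in generalized Fiedler vectors, studies its
signs with the Littlewood--Offord and Berry--Esseen theorems, and then compares
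these signs with the labels in each round.

\subsection{Our contributions}
\begin{itemize}
\item We analyze each round directly, with no special basis and no comparison
with a time-independent vector. Up to a small error, the change at a node is a
linear form in the initial signs. Its coefficients on the node's own community
are a positive combination of squares, which gives agreement inside a community.
The forms of two communities are images of two vectors at an obtuse angle under
a map of condition number at most $7/2$, which gives disagreement between
communities.

\item We determine what has to change in the statement. The proof
in~\cite{BCPR20} uses two facts that do not follow from its hypotheses:
$|\lambda_i|\le\lambda_{k+1}$ for $i>k$ (in Lemma~4.5), and
$1-\lambda_2\ge1/(2\Delta^2n^2)$ (in Remark~1 and Lemma~4.4). Without either of
them the conclusion fails, already for $k=3$. With both, it holds for every
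fixed $k$, but each of its two probability bounds can fail when $k$ grows. We
therefore do \emph{not} prove the literal statement. Theorem~\ref{thm:main}
keeps the constants in \eqref{H1}--\eqref{H3} and the time window, and gives
bounds valid for every $k$.
\end{itemize}

\subsection{Further related work}

\paragraph{Analyses of the dynamics.}
We take from~\cite{BCNPT,BCPR20} the splitting of the state into a core and an
error, the bound on the error, and the idea of using anti-concentration to show
that the core prevails.

\paragraph{Signs of random linear forms.}
Our viewpoint is that of random-hyperplane rounding and
hashing~\cite{GW,Charikar}, where two vectors are separated with probability
proportional to their angle. On the Boolean cube, halfspaces with small
coefficients are usually compared through Gaussian approximation; see,
e.g.,~\cite{MORS}. We only need the first absolute moment of a Rademacher sum.
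K\"onig, Sch\"utt and Tomczak-Jaegermann~\cite{KST} approximated it with an error
linear in the largest coefficient, and Yu~\cite{Yu} recently obtained a
quadratic error. Lemma~\ref{lem:moment} is Yu's estimate with an explicit
constant. We prove it in full, using Stein's method with zero biasing~\cite{GR}
as Yu does, but replacing the Berry--Esseen step by a one-line identity.

\subsection{Roadmap}
Section~\ref{sec:preli} fixes the terminology. Section~\ref{sec:main} states and
proves the theorem. Section~\ref{sec:examples}, which the proof does not use,
contains the counterexamples to the printed statement. Section~\ref{sec:concl}
closes with some comments.

\section{Preliminaries}\label{sec:preli}

\paragraph{Notation.}
Let $G=(V,E,w)$ be an undirected graph on $n$ nodes with nonnegative weights.
Loops are allowed, as in the correspondence with reversible chains
in~\cite[Lemma~3.2]{BCPR20}. The weighted degrees $\delta(u)=\sum_v w(u,v)$ are
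scaled to have minimum $1$. Their maximum is $\Delta$, and $D$ is their diagonal
matrix. The transition matrix $P$, given by $P_{uv}=w(u,v)/\delta(u)$, is
self-adjoint for $\langle\bm f,\bm g\rangle_D=\sum_u\delta(u)\bm f(u)\bm g(u)$.
Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$. Inner products
without a subscript are Euclidean.

The nodes are partitioned into communities $V_1,\dots,V_k$, whose smallest and
largest sizes are $\nmin$ and $\nmax$. We write $m_j=\sum_{u\in V_j}\delta(u)$
for the volume of $V_j$ and $m=\sum_jm_j$, so that $n\le m\le\Delta n$. As
in~\cite{BCPR20}, $n$ is assumed to exceed an absolute constant.

\subsection{Averaging dynamics}
The initial state $\bx$ is uniform in $\{-1,1\}^V$, and the state after $t$
rounds is $\bx^{(t)}=P^t\bx$. The \emph{label} of $u$ at time $t\ge1$ is $1$ if
$\bx^{(t+1)}(u)\ge\bx^{(t)}(u)$, and $0$ otherwise.%
\footnote{This is the indexing used in the analysis of~\cite{BCPR20}. The node
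learns this label in round $t+1$.}

\subsection{Community-sensitive algorithms}
\begin{definition}[Community sensitivity~\cite{BCPR20}]
A random binary labeling of $V$ is \emph{$(\varepsilon,\theta)$-community-sensitive}
if any two nodes of one community disagree with probability at most
$\varepsilon$, and any two nodes of distinct communities agree with probability
at most $\theta$.
\end{definition}

\subsection{Volume-regular graphs}
A vector is \emph{stepwise} if it is constant on each community.

\begin{definition}[Clustered volume-regular graph~\cite{BCPR20}]
The graph $G$ is \emph{$k$-volume-regular} if every $P\one_{V_j}$ is stepwise,
that is, if $P$ preserves the space of stepwise vectors. It is \emph{clustered}
if the eigenvalues of $P$ on this space are $\lambda_1,\dots,\lambda_k$.
\end{definition}

For such a graph we fix eigenvectors $\bv_1=\one/\sqrt m,\bv_2,\dots,\bv_n$,
orthonormal for $\langle\cdot,\cdot\rangle_D$, with $P\bv_i=\lambda_i\bv_i$ and
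with $\bv_1,\dots,\bv_k$ spanning the stepwise vectors.

\section{Averaging dynamics on clustered volume-regular graphs}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ be a connected clustered $k$-volume-regular graph that satisfies
\eqref{H1}--\eqref{H3} with $\lambda:=\max_{i>k}|\lambda_i|$, and assume
$1-\lambda_2\ge1/(2\Delta^2n^2)$. Set
\[
T_1=\frac{7\log(2\Delta n)}{2\log(\lambda_k/\lambda)},
\qquad
T_2=\frac{\lambda_k}{2(1-\lambda_2)}.
\]
Then $T_1\le T_2$, and at every time $t\in[T_1,T_2]$ the labeling of the \avg{}
dynamics is
\[
\left(\frac1{\sqrt{\nmin}},\;1-\frac1{700\Delta}\right)\text{-community-sensitive}.
\]
In particular, it is $\bigl(k/\sqrt{2n},\,1-1/(350k)\bigr)$-community-sensitive,
which for fixed $k$ is the guarantee $(\bigO(n^{-1/2}),1-\Omega(1))$.
\end{theorem}

\begin{remark}[The two spectral conditions]
Measuring the remaining eigenvalues in absolute value is the convention
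of~\cite{BCNPT}. It changes nothing if $\lambda_n\ge-\lambda_{k+1}$, for
instance for lazy walks. The lower bound on $1-\lambda_2$ is automatic for
unweighted graphs. There, some node of $V_1$, and hence every node of $V_1$,
leaves $V_1$ in one step with probability at least $1/n$. The Rayleigh quotient
of $\one_{V_1}$ gives $\lambda_k\le1-1/n$, and \eqref{H2} gives
$1-\lambda_2\ge2/(7n)$.
\end{remark}

From now on we assume the hypotheses of the theorem and fix $t\in[T_1,T_2]$. The
labels are determined by the signs of $\bx^{(t)}-\bx^{(t+1)}=M\bx$, where
\[
M:=P^t(I-P)\quad\text{has eigenvalues}\quad\mu_i:=\lambda_i^t(1-\lambda_i).
\]
Let $\mu:=\min_{2\le i\le k}\mu_i\ge\lambda_k^t(1-\lambda_2)>0$. For $u\in V_j$
put
\[
\bp_u:=\frac{\one_{V_j}}{m_j}-\frac{\one}{m}=\sum_{i=2}^k\bv_i(u)\,\bv_i .
\]
The equality holds because $\bp_u$ is stepwise and
$\langle\one_{V_j}/m_j,\bv_i\rangle_D=\bv_i(u)$ for $i\le k$. By \eqref{H1} we
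have $m_j\le\Delta\nmax<k\nmin/2\le m/2$. Therefore
\begin{equation}\label{eq:gram}
\|\bp_u\|_D^2=\frac1{m_j}-\frac1m\ge\frac1m,
\qquad
\langle\bp_u,\bp_v\rangle_D=-\frac1m<0\quad\text{for }v\notin V_j .
\end{equation}
The first lemma draws one consequence from each end of the window. The next two
give the two conditions of community sensitivity.

\begin{lemma}[The time window]\label{lem:window}
We have $\mu\le\mu_i\le\frac72\mu$ for $2\le i\le k$. Moreover, for every node $u$,
\[
(M\bx)(u)=\langle M\bp_u,\bx\rangle_D+\be(u),\qquad\text{with }|\be(u)|<\mu/m .
\]
\end{lemma}
\begin{proof}
For $2\le i\le j\le k$, hypothesis \eqref{H2} and $t\le T_2$ give
\[
\frac{\mu_j}{\mu_i}\le\frac{1-\lambda_k}{1-\lambda_2}\le\frac72,
\qquad
\frac{\mu_i}{\mu_j}\le\Bigl(\frac{\lambda_2}{\lambda_k}\Bigr)^t
\le\exp\Bigl(T_2\,\frac{\lambda_2-\lambda_k}{\lambda_k}\Bigr)\le e^{5/4}<\frac72 .
\]
Since $\mu_1=0$, the decomposition holds with
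$\be=\sum_{i>k}\mu_i\langle\bv_i,\bx\rangle_D\bv_i$. As $t\ge T_1$,
\[
|\be(u)|\le\|\be\|_D\le2\lambda^t\sqrt m
\le\frac{2\lambda_k^t\sqrt m}{(2\Delta n)^{7/2}}
<\frac{\lambda_k^t}{2\Delta^2n^2\,m}\le\frac\mu m .\qedhere
\]
\end{proof}

\begin{lemma}[Agreement within a community]\label{lem:same}
With probability at least $1-|V_j|^{-1/2}$, all nodes of $V_j$ have the same label.
\end{lemma}
\begin{proof}
The linear form $\langle M\bp_u,\bx\rangle_D$ is the same for all $u\in V_j$. For
$v\in V_j$, its coefficient of $\bx(v)$ is
\[
\delta(v)\sum_{i=2}^k\mu_i\bv_i(u)^2\ge\mu\|\bp_u\|_D^2\ge\mu/m .
\]
By the Littlewood--Offord lemma (Theorem~\ref{thm:LO}), the form has modulus at
least $\mu/m$ with probability at least $1-|V_j|^{-1/2}$. By
Lemma~\ref{lem:window}, its sign then decides every label in $V_j$.
\end{proof}

For distinct communities we use the following fact about random signs, proved in
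Section~\ref{sec:tech}.

\begin{lemma}[Distant linear forms]\label{lem:forms}
Let $\ba,\bb$ be Euclidean unit vectors with $d:=\|\ba-\bb\|_2$ and
$\|\ba\|_\infty^2+\|\bb\|_\infty^2\le d^2/50$. With probability at least
$d^2/100$, the numbers $\langle\ba,\bx\rangle$ and $\langle\bb,\bx\rangle$ have
opposite signs and both exceed $d^2/40$ in modulus.
\end{lemma}

\begin{lemma}[Disagreement between communities]\label{lem:diff}
Nodes $u,v$ of distinct communities have different labels with probability at
least $1/(700\Delta)$.
\end{lemma}
\begin{proof}
Every stepwise vector $\bz$ satisfies
\begin{equation}\label{eq:norms}
\|\bz\|_D\le\|D\bz\|_2\le\sqrt\Delta\,\|\bz\|_D,
\qquad
\|D\bz\|_\infty\le\frac{\Delta}{\sqrt{\nmin}}\|\bz\|_D\le\frac{\|\bz\|_D}{25}.
\end{equation}
Choose $\alpha,\beta>0$ so that $\ba=\alpha DM\bp_u$ and $\bb=\beta DM\bp_v$ are
Euclidean unit vectors, and let
$\rho=\|\alpha M\bp_u\|_D^2+\|\beta M\bp_v\|_D^2$. Lemma~\ref{lem:window} and the
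negative inner product in \eqref{eq:gram} give
\[
d^2:=\|\ba-\bb\|_2^2
\ge\mu^2\|\alpha\bp_u-\beta\bp_v\|_D^2
\ge\mu^2\bigl(\|\alpha\bp_u\|_D^2+\|\beta\bp_v\|_D^2\bigr)
\ge\frac4{49}\,\rho .
\]
By \eqref{eq:norms}, $\|\ba\|_\infty^2+\|\bb\|_\infty^2\le\rho/625\le d^2/50$, so
Lemma~\ref{lem:forms} applies. Also $\rho\ge2/\Delta$, so $d^2\ge1/(7\Delta)$.

Now $\alpha(M\bx)(u)=\langle\ba,\bx\rangle+\alpha\be(u)$. From
$1\ge\|\alpha M\bp_u\|_D\ge\alpha\mu/\sqrt m$ we get
$|\alpha\be(u)|<m^{-1/2}\le n^{-1/2}$. For large $n$ this is at most
$1/(280\Delta)\le d^2/40$, because \eqref{H1} gives $n\ge k\nmin>\Delta^3$. The
same holds for $\beta\be(v)$. Hence the labels differ on the event of
Lemma~\ref{lem:forms}, whose probability is at least $d^2/100\ge1/(700\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality $T_1\le T_2$ is \eqref{H3}, and the two probability bounds are
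Lemmas~\ref{lem:same} and~\ref{lem:diff}. For the last assertion, \eqref{H1}
gives $\Delta<k/2$ and $n\le k\nmax<k^2\nmin/2$.
\end{proof}

\subsection{Proofs for Lemma~\ref{lem:forms}}\label{sec:tech}

Two real numbers have opposite signs exactly when the triangle inequality for
their sum is strict. We can therefore detect opposite signs from three first
absolute moments. Let $\gamma=\sqrt{2/\pi}$.

\begin{lemma}[First absolute moment, cf.~\cite{Yu}]\label{lem:moment}
If $\|\ba\|_2=1$, then
$\bigl|\E|\langle\ba,\bx\rangle|-\gamma\bigr|\le\gamma\|\ba\|_\infty^2$.
\end{lemma}
\begin{proof}
We may assume that all coefficients $a_i$ are positive. Write $S=\sum_ia_ix_i$
and $S_i=S-a_ix_i$. Let $F$ be the odd function with
$F(y)=\gamma\int_0^\infty e^{-yr-r^2/2}\,dr-1$ for $y\ge0$. Differentiation under
the integral gives $F'(y)-yF(y)=|y|-\gamma$, as well as $F''(0^+)=1$ and
$-2\gamma\le F'''\le0$ on $(0,\infty)$. Thus $F'(y)=|y|+H(y)$, where $H$ is even,
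of class $C^2$, and $-2\gamma\le H''\le0$. Averaging over $x_i$ in the $i$-th
term, we obtain
\[
\E|S|-\gamma
=\sum_i\E\bigl[a_i^2F'(S)-a_ix_iF(S)\bigr]
=\sum_ia_i^2\,\E\left[\frac{F'(S_i-a_i)+F'(S_i+a_i)}2
-\frac1{2a_i}\int_{S_i-a_i}^{S_i+a_i}F'\right].
\]
The last bracket is the error of the trapezoid rule. The function $H$
contributes a number in $[-\frac23\gamma a_i^2,0]$ to it, and $|y|$ contributes
$\max(a_i^2-S_i^2,0)/(2a_i)$. Hence
\[
-\tfrac23\gamma\|\ba\|_\infty^2\le\E|S|-\gamma
\le\tfrac12\|\ba\|_\infty^2\sum_ia_i\,\Prob(|S_i|<a_i).
\]
The last sum is at most $\sum_ia_i\E[x_i\sgn S]=\E|S|\le1$, and $\frac12<\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
Let $Y=\langle\ba,\bx\rangle$, $Z=\langle\bb,\bx\rangle$ and
$\eta=\|\ba\|_\infty^2+\|\bb\|_\infty^2$. Lemma~\ref{lem:moment} gives
$\E|Y|+\E|Z|\ge\gamma(2-\eta)$. If $\ba+\bb\ne0$, it also gives
$\E|Y+Z|\le\gamma(h+c^2/h)$, with $c=\|\ba+\bb\|_\infty$ and
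$h=\|\ba+\bb\|_2=\sqrt{4-d^2}$. This bound increases with $h$ for $h\ge c$, so we
may replace $h$ by the larger number $2-d^2/4\ge1$. Since $c^2\le2\eta$, we get
$\E|Y+Z|\le\gamma(2-d^2/4+2\eta)$, which also holds if $\ba+\bb=0$. Thus
\[
\E\bigl[|Y|+|Z|-|Y+Z|\bigr]\ge\gamma\bigl(d^2/4-3\eta\bigr)\ge\tfrac3{20}\,d^2 .
\]
The quantity in brackets equals $2\min(|Y|,|Z|)$ if $YZ<0$, and $0$ otherwise. So
it is at most $d^2/20+|Y-Z|\one_{\mathcal E}$, where $\mathcal E$ is the event in
the statement. By Cauchy--Schwarz,
\begin{equation}\label{eq:last}
d^2/10\le\E\bigl[|Y-Z|\one_{\mathcal E}\bigr]\le d\sqrt{\Prob(\mathcal E)},
\end{equation}
as required.
\end{proof}

\begin{remark}[A fixed number of communities]
For fixed $k$, Lemma~\ref{lem:moment} can be skipped. In that case the vectors in
Lemma~\ref{lem:diff} have $d=\Omega(1)$ and entries $\bigO(n^{-1/2})$. The central
limit theorem then gives the three moments up to $o(1)$, which is enough.
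\end{remark}

\section{Counterexamples to the printed statement}\label{sec:examples}

We now show that each difference between Theorem~\ref{thm:main}
and~\cite[Theorem~4.1]{BCPR20} is needed. Let $Q$ be a symmetric irreducible
stochastic $k\times k$ matrix whose eigenvalues, and hence diagonal entries,
exceed some $\lambda>0$. Prescribe degrees $\delta(u)$ so that all communities
have the same volume $s$. For $u\in V_i$ and $v\in V_j$ set
\[
w(u,v)=\frac{\delta(u)\delta(v)}{s}\,(Q-\lambda I)_{ij}+\lambda\,\delta(u)\,\one_{\{u=v\}} .
\]
This graph has the prescribed degrees. Let $\bar{\bx}\in\mathbb R^k$ be the vector
of degree-weighted means of $\bx$ over the communities. Then
\begin{equation}\label{eq:model}
\bx^{(t)}(u)=(Q^t\bar{\bx})_i+\lambda^t\bigl(\bx(u)-\bar{\bx}_i\bigr)\qquad(u\in V_i).
\end{equation}
So the graph is connected, volume-regular and clustered, its first $k$
eigenvalues are those of $Q$, and the others equal $\lambda$.

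Each example satisfies all the printed hypotheses for large $n$. Each uses a time
$t$ that lies in the printed window whatever its hidden constants are, and is
unaffected by shifting $t$ by one. In the first three we take $\lambda=1/2$ and
$t=\lfloor n^{1/4}\rfloor$. They have $1-\lambda_2=\bigO(1/n)$, so the printed
window starts at $\bigO(\log n)$ and ends at $\Omega(n)$. We write $J$ for the
all-ones matrix.

\begin{example}[A very small gap]
Take $k=3$, all degrees $1$, and $Q=I-g(I-J/3)$ with $g=2^{-n}$. By
\eqref{eq:model}, $\bx^{(t)}(u)-\bx^{(t+1)}(u)$ is within $2g$ of
$2^{-t-1}(\bx(u)-\bar{\bx}_i)$. If $u,v\in V_1$ start with opposite signs, their
two main terms have opposite signs and modulus at least $2^{-t}/s>2g$. So $u$ and
$v$ disagree with probability at least $1/2$.
\end{example}

\begin{example}[Negative eigenvalues]
Take the previous graph with $g=1/s$, and pass to its bipartite double cover,
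with communities $V_i\times\{0,1\}$ and $n=6s$. This adds the negatives of all
eigenvalues, so the cover is clustered and $\lambda_4=1/2$. At time $t$, a node
$(u,\sigma)$ with $u\in V_i$ holds the initial mean over
$V_i\times\{\sigma+t\bmod2\}$, up to an error $\bigO(tg+2^{-t})=\bigO(n^{-3/4})$.
The means over the two halves of the community differ by more than $n^{-2/3}$
with probability $1-o(1)$. In that case $(u,0)$ and $(u,1)$ move in opposite
directions, and so disagree.
\end{example}

The next two examples satisfy the hypotheses of Theorem~\ref{thm:main} as well.

\begin{example}[Dependence on $\Delta$]\label{ex:delta}
Let $\Delta\to\infty$ through the integers, with $k=3\Delta^2$ and
$s=625\Delta^3$. Give $V_3$ exactly $s/\Delta$ nodes of degree $\Delta$, and every
other community $s$ nodes of degree $1$. Let $L'$ be the Laplacian of the graph
on $\{1,\dots,k\}$ whose only edges are $\{1,3\}$ and $\{2,3\}$. Put
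$L=I-J/k+L'/2$ and $Q=I-L/n$. The nonzero eigenvalues of $L$ are $1$, $3/2$ and
$5/2$, so \eqref{H2} holds.

In spectral norm, $nQ^t(I-Q)=L+o(1)$. The means $\bar{\bx}_j$ are independent and
centered, with variance $1/s$ for $j\ne3$. Hence, for $u\in V_1\cup V_2$,
\[
n\bigl(\bx^{(t)}(u)-\bx^{(t+1)}(u)\bigr)=-\bigl(\tfrac12+o(1)\bigr)\bar{\bx}_3+R_u,
\]
where $R_u$ is independent of $\bar{\bx}_3$ and $\E R_u^2=\bigO(1/s)$. As
$\bar{\bx}_3$ is the mean of $s/\Delta$ random signs,
\[
\Prob\bigl(|\bar{\bx}_3|\le3|R_u|\bigr)
=\bigO\Bigl(\sqrt{s/\Delta}\;\E|R_u|+\sqrt{\Delta/s}\Bigr)=\bigO(\Delta^{-1/2}).
\]
Outside this event the sign of $\bar{\bx}_3$ decides the label of $u$. So a node
of $V_1$ and a node of $V_2$ disagree only with probability
$\bigO(\Delta^{-1/2})=o(1)$.
\end{example}

\begin{example}[Dependence on $\nmin$]\label{ex:nmin}
Let $k\to\infty$, let $s\ge k$ be even, and let all degrees be $1$. Let $A$ be the
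transition matrix of a regular expander of constant degree on $k$ vertices, with
all nontrivial eigenvalues in $[-\frac12,\frac12]$; see~\cite{HLW} for such
families. Take $Q=(1-g)I+gA$ and $\lambda=1/n$, where $0<g\le1/20$ is a fixed
rational. Then $g/2\le1-\lambda_2\le1-\lambda_k\le3g/2$ and
$\log(\lambda_k/\lambda)\sim\log n$, so the hypotheses hold. The printed window
starts at $\bigO(1)$ and ends at $\Omega(1/g)$. For small enough $g$ it contains a
time $t$ that does not depend on $n$.

The first row of $Q^t(I-Q)$ has $\bigO(1)$ nonzero entries, with a common
denominator $q=\bigO(1)$. Splitting each community into halves, we can write
$qs\,(Q^t(I-Q)\bar{\bx})_1=N_1+N_2$. Here $N_1,N_2$ are independent, identically
distributed, symmetric and integer-valued, with variance $\bigO(s)$. By
Chebyshev's inequality, half of the mass of $N_1$ lies on $\bigO(\sqrt s)$
integers. Therefore
\[
\Prob(N_1+N_2=0)=\sum_y\Prob(N_1=y)^2=\Omega(s^{-1/2}).
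\]
The bound persists if we also require $|\bar{\bx}_1|\le1/2$, which fails with
probability $\bigO(1/s)$. Given any such $\bar{\bx}$, two fixed nodes of $V_1$
start with opposite signs with probability at least $3/8$, and then they disagree
by \eqref{eq:model}. So they disagree with probability
$\Omega(\nmin^{-1/2})=\Omega(\sqrt{k/n})$, which is not $\bigO(n^{-1/2})$.
\end{example}

\begin{remark}[The step that fails]
The last two examples trace back to~\cite[Lemma~4.6]{BCPR20}, which says that the
sign of the core of $M\bx$ does not depend on $t\le T_2$. Its proof takes $\mu_k$
to be the smallest of $\mu_2,\dots,\mu_k$ and $\mu_2$ the largest. However,
$y\mapsto y^t(1-y)$ decreases on $[t/(t+1),1]$, so the order is the opposite one
whenever $\lambda_k<\lambda_2$ and $t\le\lambda_k/(1-\lambda_k)$.
\end{remark}

\section{Discussion and Outlook}\label{sec:concl}

The two ends of the window play separate roles. After $T_1$ the nodes of a
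community agree. The proof of Lemma~\ref{lem:same} does not use $t\le T_2$, so
this remains true at every later time. The bound $T_2$ only keeps
$\mu_2,\dots,\mu_k$ comparable, so that distinct communities are told apart.

\paragraph{Sharpness.}
The order $\nmin^{-1/2}$ is optimal by Example~\ref{ex:nmin}. The bound
$1/(700\Delta)$ can be brought within a logarithmic factor of
Example~\ref{ex:delta}. In \eqref{eq:last}, use H\"older's inequality with
exponent $q=\ln(700\Delta)$ and Khintchine's inequality (Theorem~\ref{thm:K}).
This gives $d/10\le\sqrt q\,\Prob(\mathcal E)^{1-1/q}\le e\sqrt q\,\Prob(\mathcal E)$,
because we already know that $\Prob(\mathcal E)\ge e^{-q}$. Nodes of distinct
communities thus disagree with probability
$\Omega\bigl(1/\sqrt{\Delta\log(2\Delta)}\bigr)$.

\paragraph{Outlook.}
Volume regularity enters the proof through the exact formula for $\bp_u$. It
would be interesting to know how far the argument extends to graphs whose leading
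eigenvectors are only close to stepwise.

\appendix
\section{Useful inequalities}

In both statements $x_1,\dots,x_n$ are independent uniform signs and
$a_1,\dots,a_n$ are real numbers. The second is used only in
Section~\ref{sec:concl}.

\begin{theorem}[Littlewood--Offord lemma~\cite{Erdos}]\label{thm:LO}
If $|a_i|\ge r>0$ for $N\ge1$ of the indices $i$, then for every $y\in\mathbb R$,
\[
\Prob\Bigl(\Bigl|\sum_ia_ix_i-y\Bigr|<r\Bigr)\le2^{-N}\binom{N}{\lfloor N/2\rfloor}\le\frac1{\sqrt N}.
\]
\end{theorem}
\noindent The usual statement has $N=n$. This form follows by conditioning on the
other signs.

\begin{theorem}[Khintchine's inequality, see~\cite{Haagerup}]\label{thm:K}
For $q\ge2$, we have
$\bigl(\E|\sum_ia_ix_i|^q\bigr)^{1/q}\le\sqrt q\,\bigl(\sum_ia_i^2\bigr)^{1/2}$.
\end{theorem}

\end{document}
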